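# When the ε-Common Information Is Tight: A Converse for Low-Leverage Features and a Sharp Threshold for Exchangeable Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—The ε-common information of Huang, Xu, Zheng and Wornell is an upper bound on the Wyner common information of $d$ weakly dependent finite-valued variables with only pairwise interactions. We study how far this bound can be lowered. It is exact to first order whenever the features generating the dependence have leverage below an absolute constant, which does not depend on the alphabets, the marginals or the number of features. For exchangeable variables with a positive semidefinite dependence kernel and smallest symbol probability $p$, the worst-case ratio of the true first-order coefficient to the bound is $(1+o(1))\min\{1,\,2(d-1)p\log(1/p)\}$ as $p\to0$, uniformly in $d$. For positive definite kernels, the ratio becomes exactly one at the sharp threshold $d\sim1/(2p\log(1/p))$. For negative semidefinite kernels the bound is always exact, while for an indefinite kernel on $K$ letters it can be too large by a factor $K/(4\log K)$ for every $d$.**

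## I. Introduction

For random variables $X^d=(X_1,\dots,X_d)$ on finite alphabets $\mathcal X_1,\dots,\mathcal X_d$ with joint distribution $Q$, the Wyner common information [1], [2] is

$$C(Q)=\min I(W;X^d),\tag{1}$$

where $W$ ranges over the variables given which $X_1,\dots,X_d$ are independent. Computing (1) is NP-hard already for $d=2$ [3].

Huang, Xu, Zheng and Wornell [4] proposed a local substitute. Let $P=P_1\cdots P_d$ be a strictly positive product distribution, and consider

$$P^\epsilon=P\,(1+\epsilon h),\qquad h(x^d)=\sum_{i<j}h_{ij}(x_i,x_j),\tag{2}$$

where each $h_{ij}$ has mean zero in each argument. These distributions form the class $\hat{\mathcal P}$ of [4]. The *ε-common information* restricts (1) to those $W$ whose every value moves each marginal only slightly. By [4, Prop. 11], it equals $\epsilon S(h)+o(\epsilon)$, where

$$S(h)=\min\Big\{\frac12\sum_i\mathbb E|u_i(X_i)|^2:\ k\ge1,\ u_i\colon\mathcal X_i\to\mathbb R^k,\ u_i(x)^{\rm T}u_j(x')=h_{ij}(x,x')\ \text{for } i<j\Big\}.\tag{3}$$

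For $d=2$, $\epsilon S(h)$ is the nuclear norm of the canonical dependence matrix [4], [5]. Since the minimization has been restricted, what follows for (1) is the inequality

$$\Gamma(h)\triangleq\lim_{\epsilon\downarrow0}\frac{C(P^\epsilon)}{\epsilon}\le S(h).\tag{4}$$

The restriction discards rare values of $W$ that have a large effect, and these can be much cheaper. For example, let $d$ uniform $K$-ary variables be identical with probability $\epsilon$ and independent otherwise. Their common information is at most $\epsilon d\log K$, whereas (3), applied to their pairwise marginals, gives $\epsilon d(K-1)/2$. This source is not of the form (2) when $d\ge3$. It shows that a general converse to (4) cannot rest on pairwise marginals alone, and has to use the absence of higher-order interactions.

In this paper, we prove such a converse. Suppose that $h$ is generated by features $u_i$ as in (3), and put $\Sigma=\sum_i\mathbb E[u_iu_i^{\rm T}]$. We show that $\Gamma(h)=S(h)$ whenever $\max_{i,x}u_i(x)^{\rm T}\Sigma^{-1}u_i(x)$ is below an absolute constant (Theorem 7). Under the same condition, the likelihood ratios of every optimal $W$ in (1) are spanned to leading order by these features (Corollary 8). The interpretation of the features proposed in [4] then holds for the Wyner common information itself.

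Furthermore, for exchangeable variables with a positive semidefinite kernel, we determine asymptotically the largest factor by which (4) can be improved, and the number of variables at which the improvement disappears (Theorem 10). For the high-temperature mean-field Potts model with $K$ states, this number is $(1+o(1))K/(2\log K)$. Proposition 11 treats kernels of other signs.

Our lower bounds use the convex duality for (1) introduced by Witsenhausen [6] and developed in [7]. The contribution here is the construction of the dual solutions. Exact multivariate values were known for special sources, notably binary symmetric and equicorrelated Gaussian ones [2], [8], and [9] gives a lower bound for continuous pairs. We know of no earlier converse to [4, Prop. 11] for general alphabets. The program (3) is a block form of minimum trace factor analysis, for which Saunderson et al. [10] showed that incoherent features are optimal. That result concerns $S(h)$ rather than $\Gamma(h)$, and the quadratic part of our construction adapts theirs.

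## II. Preliminaries and Definitions

This section collects the convexity and duality facts used later. Logarithms are natural.

### A. The First-Order Coefficient

Let $E_i$ denote expectation under $P_i$. Let $\mathcal H_i$ be the space of real functions on $\mathcal X_i$ with mean zero, and let $\mathcal H=\bigoplus_i\mathcal H_i$. We call $f\in\mathcal H$ *feasible* if $f_i\ge-1$ for all $i$, and then define

$$\mathcal D(f)=\sum_iE_i\,\phi(f_i),\qquad \phi(t)=(1+t)\log(1+t)-t .$$

Each value $w$ of a variable $W$ admissible in (1) determines a feasible $f_w$ through $P_{X_i|W=w}=P_i(1+f_{w,i})$, and

$$I(W;X^d)+D(Q\|P)=\mathbb E\,\mathcal D(f_W).\tag{5}$$

Centering the features in (3) preserves the constraints and does not increase the cost, so we always take them to have mean zero.

**Lemma 1.** *The limit in (4) exists, and is unchanged if $P^\epsilon$ is replaced by any distributions $P(1+\epsilon h+o(\epsilon))$. The function $\Gamma$ is positively homogeneous and subadditive. Moreover,*

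$$\epsilon\Gamma(h)\le C(P^\epsilon)+D(P^\epsilon\|P)\le\epsilon S(h)+O(\epsilon^2),\tag{6}$$

*and for feasible $f$ and $i\ne j$,*

$$\Gamma\big(f_i(x_i)f_j(x_j)\big)\le E_i\phi(f_i)+E_j\phi(f_j).\tag{7}$$

*Proof.* By (5) and time sharing, $J(Q)=C(Q)+D(Q\|P)$ is a finite convex function on the simplex, with $J(P)=0$. It is therefore Lipschitz near the interior point $P$. Its directional derivative at $P$ exists, is sublinear, and bounds the difference quotients from below. Since $D(Q\|P)=O(\|Q-P\|^2)$, this derivative is $\Gamma$. This proves the first two assertions and the left side of (6).

For the right side, take optimal features in (3), $W$ uniform on $\{\pm1\}^k$, and $f_{W,i}=\sqrt\epsilon\,W^{\rm T}u_i$. Odd moments of $W$ vanish, so the resulting distribution is $P^\epsilon+O(\epsilon^2)$ and $\mathbb E\mathcal D(f_W)=\epsilon S(h)+O(\epsilon^2)$. Now use the Lipschitz property.

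For (7), let $W$ select $(f_i,f_j)$ with probability $\epsilon$ and $-\frac{\epsilon}{1-\epsilon}(f_i,f_j)$ otherwise, all other components being zero. The resulting distribution is $P(1+\frac{\epsilon}{1-\epsilon}f_if_j)$, and the second value of $W$ contributes $O(\epsilon^2)$ to (5). □

### B. Multiaffine Certificates

A polynomial on $\mathcal H$ is *multiaffine* if it is affine in each component $f_i$ when the others are fixed.

**Definition 2 (Certificate).** *A certificate is a real multiaffine polynomial $G$ on $\mathcal H$, without constant or linear terms, such that $G(f)\le\mathcal D(f)$ for all feasible $f$.*

**Lemma 3.** *Suppose that $h_{ij}=\pm u_i^{\rm T}u_j$, with the same sign for all pairs, and let $u^{(a)}\in\mathcal H$ collect the $a$th coordinates of $u_1,\dots,u_d$. If $G$ is a certificate with quadratic part $G_2$, then every $W$ admissible for $P^\epsilon$ satisfies*

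$$\mathbb E\,G(f_W)=\pm\epsilon\sum_aG_2(u^{(a)}).$$

*Consequently $\Gamma(h)\ge\pm\sum_aG_2(u^{(a)})$.*

*Proof.* We have $\mathbb E\prod_i(1+f_{W,i})=1+\epsilon h$. The spaces $\bigotimes_{i\in I}\mathcal H_i$, for $I\subseteq\{1,\dots,d\}$, are mutually orthogonal in $L^2(P)$. Hence $\mathbb E\bigotimes_{i\in I}f_{W,i}$ equals $\epsilon h_{ij}$ for $I=\{i,j\}$ and vanishes for $|I|\ge3$. As $G$ is a linear function of these tensors, the identity follows. The bound then follows from (5). □

The terms of degree at least three in a certificate therefore cost nothing. We use them to exclude rare values of $W$.

## III. The Converse for Low-Leverage Features

**Definition 4 (Leverage).** *Let $u_i\colon\mathcal X_i\to\mathbb R^k$ be mean-zero features, and let $\Sigma=\sum_iE_i[u_iu_i^{\rm T}]$, which we take to be invertible by passing to the span of the feature values. The leverage of the features is*

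$$\ell=\max_{i}\max_{x\in\mathcal X_i}u_i(x)^{\rm T}\Sigma^{-1}u_i(x).$$

For example, if $\Sigma\succeq dI$ and every coordinate of every feature is bounded by $M$ in absolute value, then $\ell\le M^2k/d$. Small leverage thus allows a number of features proportional to $d$.

We regard elements of $\mathcal H$ as functions on the disjoint union of the alphabets, and write $\int g=\sum_iE_ig_i$ and $|g_i|_1=E_i|g_i|$. Put $v_i=\Sigma^{-1/2}u_i$ and $\Lambda_i=E_i[v_iv_i^{\rm T}]$, so that

$$|v|^2\le\ell,\qquad \operatorname{tr}\Lambda_i\le\ell,\qquad \sum_i\Lambda_i=\int vv^{\rm T}=I .$$

For $\theta\in\mathbb C^k$ let $\|\theta\|_s=(\int|\theta^{\rm T}v|^s)^{1/s}$. In particular, $\|\theta\|_2$ is the Euclidean norm $|\theta|$.

With each $f\in\mathcal H$ we associate the following quantities, all linear in $f$:

$$a_i=E_i[f_iv_i],\qquad m=\sum_ia_i,\qquad y=m^{\rm T}v,\qquad r=f-y,$$

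$$b_i=E_i[r_iv_i]=a_i-\Lambda_im,\qquad N=\int r\,vv^{\rm T}.$$

Here $y$ is the orthogonal projection of $f$ onto the span of the $u^{(a)}$, and $r$ is the residual. Thus $\int ry=0$ and $\int y^2=|m|^2$. For feasible $f$, all errors will be measured against

$$U=U(f)\triangleq\int\Big(\frac{r^2}{3+f}+|r|y^2+y^4\Big)+\|N\|_{\rm F}^2 .\tag{8}$$

We first bound $\mathcal D$ from below by a polynomial of degree four. That polynomial is not multiaffine, and the main task is to make it so while changing it by only a small multiple of $U$.

**Lemma 5.** *For real numbers $f\ge-1$ and $y$, with $r=f-y$,*

$$\phi(f)\ge\frac{y^2}2-\frac{y^3}6+ry-3ry^2-64y^4+\frac{r^2}{2(3+f)}+|r|y^2 .\tag{9}$$

*Proof.* We use the classical bound $\phi(t)\ge\varphi(t)\triangleq\frac{3t^2}{2(3+t)}$. It holds because both functions vanish to first order at $0$ and $(1+t)^{-1}\ge(1+t/3)^{-3}$.

Suppose that $|y|\le1$. Direct calculation gives

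$$\varphi(f)=\varphi(y)+\varphi'(y)r+\frac{27r^2}{2(3+y)^2(3+f)},\qquad\varphi'(y)=y-\frac{9+2y}{2(3+y)^2}\,y^2 .$$

The last fraction lies in $[0,1]$, and $\varphi(y)\ge y^2/2-y^3/6$. Hence

$$\phi(f)\ge\frac{y^2}2-\frac{y^3}6+ry-\max(r,0)\,y^2+\frac{3r^2}{4(3+f)} .$$

This implies (9) when $r\ge0$. When $r<0$ we have $3+f\le4$, and (9) follows from $r^2/16+64y^4\ge4|r|y^2$.

Suppose that $|y|>1$. Then $|r|/(3+f)\le1+|y|/2\le2y^2$, so the right side of (9) is at most $3(|r|-r)y^2-63y^4$. This is negative if $r\ge0$. It is also negative if $r<0$, because then $|r|\le|y|+1\le2y^2$. Since $\phi\ge0$, (9) follows. □

The next lemma supplies estimates that do not depend on any dimension. Define

$$A=\sum_ia_ia_i^{\rm T},\qquad B=\sum_ib_ib_i^{\rm T},\qquad M_\theta=\sum_i(\Lambda_i\theta)(\Lambda_i\theta)^{\rm T}\quad(\theta\in\mathbb R^k).$$

**Lemma 6.** *Let $\ell\le1$.*

*(a) For every real symmetric $M$, $\int(v^{\rm T}Mv)^2\le\ell\|M\|_{\rm F}^2$.*

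*(b) $\operatorname{tr}M_\theta\le\ell\|\theta\|_2^2$ and $\|M_\theta\|_{\rm F}^2\le\ell\|\theta\|_4^4$.*

*(c) For feasible $f$,*

$$\sum_i|r_i|_1^2\le3U,\qquad\operatorname{tr}B\le3\ell U,\qquad\|B\|_{\rm F}\le7\sqrt U,\qquad\|A\|_{\rm F}\le16\sqrt U .$$

*Proof.* (a) We have $(v^{\rm T}Mv)^2\le\ell|Mv|^2$ and $\int|Mv|^2=\|M\|_{\rm F}^2$.

(b) Put $w_i=\theta^{\rm T}\Lambda_i\theta$. By Cauchy–Schwarz, $M_\theta\preceq\sum_iw_i\Lambda_i$, which gives the trace bound. Since $\operatorname{tr}\Lambda_i\Lambda_j\ge0$, it also gives

$$\|M_\theta\|_{\rm F}^2\le\sum_{i,j}w_iw_j\operatorname{tr}\Lambda_i\Lambda_j\le\sum_iw_i^2\operatorname{tr}\Lambda_i\le\ell\sum_iE_i(\theta^{\rm T}v_i)^4 .$$

(c) The first bound is Cauchy–Schwarz with $E_i(3+f_i)=3$. The second follows from $|b_i|\le\sqrt\ell\,|r_i|_1$.

Since $a_i$ is the mean of $v_i$ under the distribution $P_i(1+f_i)$, Jensen's inequality gives

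$$A\preceq\int(1+f)vv^{\rm T}=I+\int y\,vv^{\rm T}+N .$$

Also $B\preceq2A+2M_m$. Taking the inner product with $B$, and writing $w=v^{\rm T}Bv\ge0$, we obtain

$$\|B\|_{\rm F}^2\le2\operatorname{tr}B+2\int yw+2\|B\|_{\rm F}\big(\|N\|_{\rm F}+\|M_m\|_{\rm F}\big).$$

By (a), $2\int yw\le\int w+\int y^2w\le\operatorname{tr}B+\sqrt U\|B\|_{\rm F}$. By (8) and (b), both $\|N\|_{\rm F}$ and $\|M_m\|_{\rm F}$ are at most $\sqrt U$. Hence $\|B\|_{\rm F}^2\le9U+5\sqrt U\|B\|_{\rm F}$, so $\|B\|_{\rm F}\le7\sqrt U$. The last bound follows from $0\preceq A\preceq2B+2M_m$. □

To extract multiaffine parts we use a Riesz product. Let $\omega_i=2e^{\sqrt{-1}\,\vartheta_i}$, where the $\vartheta_i$ are independent with density $(1+\cos\vartheta)/2\pi$ on $[0,2\pi]$. Then $\mathbb E\omega_i=1$ and $\mathbb E\omega_i^n=0$ for $n\ge2$. For any real polynomial $\Phi$ on $\mathcal H$, the polynomial

$$f\mapsto\mathbb E\,\Phi(\omega_1f_1,\dots,\omega_df_d)\tag{10}$$

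consists of the terms of $\Phi$ that have degree at most one in each $f_i$. It is therefore real and multiaffine.

The substitution in (10) replaces $m$ by $\hat m=\sum_i\omega_ia_i$. We split this vector as

$$\hat m=m'+\xi,\qquad m'=(I+Z)m,\qquad Z=\sum_i(\omega_i-1)\Lambda_i,\qquad\xi=\sum_i(\omega_i-1)b_i .$$

For a random vector write $[\xi]_s=(\mathbb E\|\xi\|_s^s)^{1/s}$. From here to the end of the proof of Theorem 7, we assume $\ell\le1$, and $\lesssim$ and $O(\cdot)$ hide only absolute constants.

The variables $\omega_i-1$ are independent, centered and bounded by $3$. Hence $\mathbb E|\sum_i(\omega_i-1)z_i|^s\lesssim(\sum_iz_i^2)^{s/2}$ for real $z_i$ and $s\in\{2,4\}$. Applying this pointwise, integrating, and using Lemma 6, we find for real $\theta$ and feasible $f$ that

$$[Z\theta]_s\lesssim\sqrt\ell\,\|\theta\|_s,\qquad[\xi]_s\lesssim(\ell U)^{1/s}\qquad(s=2,4).\tag{11}$$

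In particular, $\|m\|_4$, $[m']_4$ and $[\hat m]_4$ are all $O(U^{1/4})$.

**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. If $h_{ij}=u_i^{\rm T}u_j$ for all $i<j$, where the features have leverage $\ell\le c_0$, then*

$$\Gamma(h)=S(h)=\tfrac12\operatorname{tr}\Sigma .$$

*Moreover, for every $\epsilon>0$ for which $P^\epsilon$ is a distribution, every admissible $W$ satisfies*

$$I(W;X^d)\ge\epsilon S(h)-D(P^\epsilon\|P)+\tfrac18\,\mathbb E\,U(f_W).\tag{12}$$

*Proof.* We construct four homogeneous multiaffine polynomials and combine them into a certificate. Estimates involving $U$ are for feasible $f$.

*Step 1: the quadratic term.* Let $\gamma=48^2+1$ and $\Phi_2(f)=\frac12|m|^2-\gamma\|N\|_{\rm F}^2$. As in [10], we remove the diagonal blocks of $\Phi_2$ by subtracting a block-diagonal form in the residual.

Suppose that $f$ has only its $i$th component nonzero. Then

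$$\sum_j|y_j|_1^2\le|m|^2\le\ell|f_i|_1^2,\qquad|y_i|_1\le\ell|f_i|_1,\qquad\|N\|_{\rm F}\le2\ell|f_i|_1 .\tag{13}$$

The last bound uses $\|\int y\,vv^{\rm T}\|_{\rm F}\le\sqrt\ell\,|m|$, which follows from Lemma 6(a) and Cauchy–Schwarz.

Consider tuples $\beta=(\beta_i)$ of symmetric bilinear forms on the spaces $\mathcal H_i$, with norm

$$\|\beta\|=\max_i\ \sup_{|g|_1,\,|g'|_1\le1}|\beta_i(g,g')| .$$

Let $\mathcal L\beta$ be the tuple of restrictions to the $\mathcal H_i$ of the quadratic form $f\mapsto\sum_j\beta_j(r_j,r_j)$. For $f\in\mathcal H_i$, this form equals

$$\beta_i(f_i,f_i)-2\beta_i(f_i,y_i)+\sum_j\beta_j(y_j,y_j).$$

By (13) and polarization, $\|\mathcal L\beta-\beta\|\le6\ell\|\beta\|$, and the tuple of restrictions of $\Phi_2$ has norm $O(\ell)$. For small $\ell$, the Neumann series therefore gives $\beta$ with $\|\beta\|\lesssim\ell$ such that

$$G_2(f)\triangleq\Phi_2(f)-\sum_j\beta_j(r_j,r_j)$$

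vanishes on every $\mathcal H_i$. A quadratic form with this property is multiaffine. By Lemma 6(c),

$$G_2=\tfrac12|m|^2-\gamma\|N\|_{\rm F}^2+O(\ell U).\tag{14}$$

For $f=u^{(a)}$ we have $r=0$, so

$$\sum_aG_2(u^{(a)})=\frac12\sum_a\int(u^{(a)})^2=\tfrac12\operatorname{tr}\Sigma .\tag{15}$$

*Step 2: the mixed cubic term.* Let $\omega$ be the function equal to $\omega_i$ on $\mathcal X_i$. Applying (10) to $\int fy^2$ gives the multiaffine cubic

$$H(f)=\mathbb E\int\omega f\,(\hat m^{\rm T}v)^2 .$$

We split the factor $f$ as $y+r$. Define the real cubic form $\sigma(m)=\mathbb E\int\omega y\,(m'^{\rm T}v)^2$. By Hölder's inequality and (11), the part of $H$ containing $y$ differs from $\sigma(m)$ by at most

$$2\|m\|_4\,[\xi]_2\,[\hat m+m']_4\lesssim\sqrt\ell\,U .$$

For the part containing $r$, fix a point of $\mathcal X_i$ and put $z_j=a_j^{\rm T}v$ there. Then

$$\mathbb E\Big[\omega_i\Big(\sum_j\omega_jz_j\Big)^2\Big]=(y-z_i)^2-\sum_{j\ne i}z_j^2=y^2-v^{\rm T}Av+(2z_i^2-2yz_i).$$

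Since $|z_i|\le\ell|f_i|_1$, the last bracket has absolute value at most $\ell(y^2+3|f_i|_1^2)$. Feasibility gives $|f_i|_1\le2$. Together with $|f_i|_1\le|r_i|_1+|y_i|_1$, this yields $|f_i|_1^2\le4|r_i|_1+|y_i|_1^2$, and so

$$\sum_i|r_i|_1|f_i|_1^2\le5\sum_i|r_i|_1^2+\int y^4\lesssim U .$$

As $\int|r|y^2\le U$, the bracket contributes $O(\ell U)$ after multiplication by $r$ and integration. Therefore

$$H=\sigma(m)+\int ry^2-\operatorname{tr}(NA)+O(\sqrt\ell\,U).\tag{16}$$

*Step 3: the cubic term in $m$.* Identify real cubic forms on $\mathbb R^k$ with symmetric trilinear forms $\tau$, and define

$$\|\tau\|=\sup_{\theta_1,\theta_2,\theta_3\in\mathbb R^k\setminus\{0\}}\frac{|\tau(\theta_1,\theta_2,\theta_3)|}{\|\theta_1\|_2\|\theta_2\|_4\|\theta_3\|_4}.$$

On complex arguments the ratio is at most $8\|\tau\|$, as is seen by separating real and imaginary parts.

The form $\kappa(m)=\int y^3$ has norm at most $1$ by Hölder's inequality. The trilinear form of $\sigma$ is the average of three terms

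$$\mathbb E\int\omega\,(\theta_a^{\rm T}v)\,\big(((I+Z)\theta_b)^{\rm T}v\big)\big(((I+Z)\theta_c)^{\rm T}v\big),\qquad\{a,b,c\}=\{1,2,3\},$$

so $\|\sigma\|\lesssim1$ by Hölder's inequality and (11).

Define a linear map on real symmetric trilinear forms by

$$(\mathcal T\tau)(\theta_1,\theta_2,\theta_3)=\mathbb E\,\tau\big((I+Z)\theta_1,(I+Z)\theta_2,(I+Z)\theta_3\big).$$

Expanding the right side and applying Hölder's inequality with exponents $(2,4,4)$, we get $\|\mathcal T\tau-\tau\|\lesssim\sqrt\ell\,\|\tau\|$ from (11). For small $\ell$ there is therefore a form $\tau$ with $\|\tau\|\lesssim1$ and $\mathcal T\tau=3\sigma-\kappa/6$.

Let $G_3(f)=\mathbb E\,\tau(\hat m,\hat m,\hat m)$, which is multiaffine by (10). By symmetry,

$$\tau(\hat m,\hat m,\hat m)-\tau(m',m',m')=\tau(\xi,\hat m,\hat m)+\tau(\xi,\hat m,m')+\tau(\xi,m',m').$$

The expectation of the right side is $O([\xi]_2\sqrt U)$, so

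$$G_3=3\sigma(m)-\frac16\int y^3+O(\sqrt\ell\,U).\tag{17}$$

*Step 4: the quartic term.* Let $G_4(f)=\mathbb E\int(\hat m^{\rm T}v)^4$, which is again multiaffine. We have $[\hat m-m]_4\lesssim(\ell U)^{1/4}$ by (11). The binomial theorem and Hölder's inequality give

$$G_4=\int y^4+O(\ell^{1/4}U).\tag{18}$$

*Step 5: the certificate.* Put $G=G_2+G_3-3H-65G_4$. By (14) and (16)–(18),

$$G=\int\Big(\frac{y^2}2-\frac{y^3}6-3ry^2-65y^4\Big)-\gamma\|N\|_{\rm F}^2+3\operatorname{tr}(NA)+O(\ell^{1/4}U).$$

Integrating (9), using $\int ry=0$, and subtracting, we obtain

$$\mathcal D-G\ge\tfrac12U+(\gamma-\tfrac12)\|N\|_{\rm F}^2-3\operatorname{tr}(NA)-O(\ell^{1/4}U).$$

By Lemma 6(c),

$$3\operatorname{tr}(NA)\le48\|N\|_{\rm F}\sqrt U\le\tfrac14U+48^2\|N\|_{\rm F}^2 .$$

Hence $\mathcal D-G\ge U/8$ once $\ell$ is below an absolute constant.

Thus $G$ is a certificate with quadratic part $G_2$. Lemma 3 and (15) give $\Gamma(h)\ge\frac12\operatorname{tr}\Sigma$, while (6) and (3) give $\Gamma(h)\le S(h)\le\frac12\operatorname{tr}\Sigma$. Finally, (12) follows from (5) by averaging $\mathcal D\ge G+U/8$ over $W$. □

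The remainder in (12) also describes the minimizers of (1).

**Corollary 8.** *Fix $P$ and features as in Theorem 7. Then $C(P^\epsilon)=\epsilon S(h)+O(\epsilon^2)$, and every $W$ attaining $C(P^\epsilon)$ satisfies*

$$\mathbb E\int r_W^2=O(\epsilon^2),\qquad\mathbb E\int f_W^4=O(\epsilon^2),$$

*where $r_W$ is the residual of $f_W$, and the constants depend on $P$ and the features.*

*Proof.* Since $D(P^\epsilon\|P)=O(\epsilon^2)$, comparing (6) with (12) gives the first claim and $\mathbb EU(f_W)=O(\epsilon^2)$. The feasible set is bounded, so $\int(r^2+f^4)$ is at most a constant multiple of $U(f)$. □

For comparison, $\mathbb E\int f_W^2\ge\mathbb E\mathcal D(f_W)\ge\epsilon S(h)$. Hence all but an $O(\epsilon)$ fraction of the energy of $f_W$ lies in the span of the features. The fourth-moment bound shows that the values of $W$ with $\int f_W^2>\delta$ contribute only $O(\epsilon^2/\delta)$ to (5). These are the values excluded in the definition of the ε-common information.

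We have not optimized $c_0$, and the proof gives a very small value. It cannot exceed $1/2$. To see this, take two binary variables that each equal $1$ with probability $p<1/2$, and let $u_1=u_2=u$ be the standardized indicator of that symbol. Then $S(h)=1$, and $\ell=(1-p)/(2p)$ tends to $1/2$ as $p\uparrow1/2$. Since $E_1u^3>0$, (7) gives, for small $t>0$,

$$\Gamma(h)\le\frac{2E_1\phi(tu)}{t^2}=1-\frac t3E_1u^3+O(t^2)<1 .$$

## IV. The Threshold for Exchangeable Variables

In the exchangeable case a different certificate gives sharp constants. Let all variables have the same marginal $P_0$ on an alphabet with at least two letters, and let $h_{ij}=\rho$ for one nonzero symmetric kernel $\rho$. We write $\Gamma(\rho)$ and $S(\rho)$, and define

$$\operatorname{tr}\rho=\sum_xP_0(x)\rho(x,x),\qquad p=\min_xP_0(x),\qquad d_*(p)=\frac{1-p}{2p\log(1/p)} .$$

If $\rho$ is positive semidefinite, then

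$$S(\rho)=\tfrac d2\operatorname{tr}\rho .\tag{19}$$

Indeed, identical features attain this value. Conversely, any features in (3) satisfy $2\operatorname{tr}\rho=2E_0[u_i^{\rm T}u_j]\le E_0|u_i|^2+E_0|u_j|^2$, and we sum over pairs.

The certificate will be built symbol by symbol from polar forms [11]. For a polynomial $F(t)=\sum_jc_jt^j$ of degree at most $n$, let

$$F[t_1,\dots,t_n]=\sum_jc_j\bar e_j,\qquad\bar e_j=\binom nj^{-1}\sum_{|I|=j}\prod_{i\in I}t_i .$$

For $F$ of degree at most $d$, the function $g(t)=d\,F[t_1,\dots,t_d]$ is symmetric and multiaffine. It satisfies $g(s,\dots,s)=dF(s)$ and

$$\partial_1g=F'[t_2,\dots,t_d],\qquad\partial_1\partial_2g=\frac{F''[t_3,\dots,t_d]}{d-1}.\tag{20}$$

Put $T=1/p$, $\psi(t)=\phi(t-1)=t\log t-t+1$, and $R(t)=\sum_i\psi(t_i)-g(t)$.

**Lemma 9.** *Suppose that $F(1)=F'(1)=0$, and let $t_1\ge\dots\ge t_d$ minimize $R$ on $[0,T]^d$.*

*(a) If $t_i>0$, then $\log t_i\le\partial_ig(t)$.*

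*(b) Suppose that for some $L\ge\max(1,t_1)$ we have $\partial_1\partial_dg(t)>-1/L$, and $F''(s)\le1/s$ for $0<s\le L$. Then $\Gamma(\rho)\ge F''(1)S(\rho)$ for every positive semidefinite $\rho$.*

*Proof.* Part (a) says that decreasing $t_i$ does not decrease $R$.

For (b), put $s=(t_1+t_d)/2$ and replace $(t_1,t_d)$ by $(s+z,s-z)$, where $|z|\le(t_1-t_d)/2$. Up to a constant, $R$ becomes

$$\psi(s+z)+\psi(s-z)+z^2\,\partial_1\partial_dg(t).$$

This function is even, and its second derivative is at least $2/L+2\partial_1\partial_dg(t)>0$. Minimality thus forces $t_1=t_d$. Hence $\min R=d(\psi(t_1)-F(t_1))$, which is nonnegative because $\psi-F$ is convex on $[0,L]$ and vanishes to first order at $1$.

Every feasible $f$ has $1+f_i(x)\in[0,T]$. Therefore

$$G(f)=\sum_xP_0(x)\,g\big(1+f_1(x),\dots,1+f_d(x)\big)$$

satisfies $G\le\mathcal D$. It is multiaffine. Since $F(1)=F'(1)=0$, (20) shows that it has no constant or linear terms and that its quadratic part is $\frac{F''(1)}{d-1}\sum_{i<j}E_0[f_if_j]$. Lemma 3 and (19) finish the proof. □

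**Theorem 10.** *Let $\rho$ be nonzero and positive semidefinite, and let $d\ge2$.*

*(a) If $d\ge2/p$, then $\Gamma(\rho)=S(\rho)$.*

*(b) For each $\eta\in(0,1)$ there is $p_0>0$, depending only on $\eta$, such that $p\le p_0$ implies*

$$\frac{\Gamma(\rho)}{S(\rho)}\ge\min\Big\{1,\ (1-\eta)\frac{d-1}{d_*(p)}\Big\}.\tag{21}$$

*(c) For every $P_0$, some rank-one positive semidefinite kernel satisfies $\Gamma/S\le(d-1)/d_*(p)$. If $P_0$ is uniform on $K$ letters, so does the Potts kernel $K\mathbb 1_{x=x'}-1$. If $d-1<d_*(p)$, then $\Gamma(\rho)<S(\rho)$ for every $\rho$ that is positive definite on mean-zero functions.*

*Proof.* In (a) and (b) we specify $F''$, impose $F(1)=F'(1)=0$, and take a minimizer $t$ as in Lemma 9.

(a) Here $d\ge2T\ge4$. Take $F''(s)=2-s$, which is at most $1/s$. If $L\ge t_1$, then (20) gives $\partial_1\partial_dg(t)\ge(2-L)/(d-1)$. It therefore suffices to find $L\ge\max(1,t_1)$ with $L(L-2)<d-1$.

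For $d\le7$, take $L=d/2$. For $d\ge8$, let $s$ be the mean of $t_2,\dots,t_d$. In these variables,

$$\bar e_2\ge\frac{(d-1)s^2-Ts}{d-2}\ge s^2-\frac23s .$$

Since $F'(z)=-\frac32+2z-\frac12z^2$, it follows that $\partial_1g\le-\frac32+\frac73s-\frac12s^2\le\frac{11}9$. By Lemma 9(a), $t_1\le e^{11/9}<7/2$, and we take $L=7/2$.

(b) Let $\lambda$ be the right side of (21), and let $q=\lceil4/\eta\rceil$. Take

$$F''(s)=\lambda\big[1+w_1(1-s)+w_2(1-s^q)\big],\qquad w_1=\frac1q\,\mathbb 1_{d\ge3},\qquad w_2=\frac{q-1}{q^2}\,\mathbb 1_{d\ge q+2}.$$

Then $\deg F\le d$ and $F''(1)=\lambda$. Put $\alpha=1+w_1+w_2\le1+\eta/2$ and

$$\mu=\frac{\lambda\alpha}{d-1}\le(2-\eta)\frac{\log T}{T-1}.\tag{22}$$

Below, $\eta$ is fixed, $T\to\infty$, and all estimates are uniform in $d$. We verify the hypotheses of Lemma 9(b) with $L=e^{2q+1}$.

We first bound the derivatives of $g$ at an arbitrary point of $[0,T]^d$. By (20), $\partial_i\partial_jg\le\mu$. Let $z$ be the largest coordinate other than the $i$th, and let $s$ be the sum of the remaining $d-2$ coordinates. If $d\ge3$, then in these $d-1$ variables

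$$\bar e_1=\frac{z+s}{d-1},\qquad\bar e_2\ge\frac{(z+s)^2-z(z+s)}{(d-1)^2}=\frac{s(z+s)}{(d-1)^2}.$$

Since $F'(0)=-\int_0^1F''\le0$, we obtain

$$\partial_ig\le\lambda\Big(\alpha\bar e_1-\frac{\bar e_2}{2q}\Big)\le\lambda\,\frac{z+s}{d-1}\Big(\alpha-\frac{s}{2q(d-1)}\Big)\le\mu z+2q .\tag{23}$$

The last step uses $\max_xx(\alpha-x/2q)=q\alpha^2/2\le2q$. The final bound in (23) also holds for $d=2$, where $\partial_ig\le\mu z$.

We claim that the minimizer has $t_1\le L$ for large $T$. Suppose that $t_1>L$. Lemma 9(a) and (23) give $2q+1<\log t_1\le\mu t_2+2q$. Hence $t_1\ge t_2>1/\mu$, and the same inequality then gives

$$\mu t_2\ge\log(1/\mu)-2q\to\infty .$$

If $d\ge3$, apply (23) with $i=3$. There $s/(d-1)\ge t_2/(d-1)\ge\mu t_2/2$, which exceeds $2q\alpha$ for large $T$. So $\partial_3g(t)\le0$, and $t_3\le1$ by Lemma 9(a).

Now compare $t$ with $t'=(0,0,t_3,\dots,t_d)$, all of whose coordinates are at most $1$. By multiaffinity, (23), and $t_1t_2\le T(t_1+t_2)/2$,

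$$g(t)-g(t')=(t_1+t_2)\,\partial_1g(t')+t_1t_2\,\partial_1\partial_2g(t')\le(t_1+t_2)\Big(\mu+2q+\frac{\mu T}2\Big).$$

On the other hand,

$$\psi(t_1)+\psi(t_2)-2\psi(0)\ge(t_1+t_2)\big(\log(1/\mu)-1\big).$$

Thus $R(t)\le R(t')$ implies

$$\log(1/\mu)-1\le\mu+2q+\mu T/2 .$$

By (22), the left side is at least $(1-o(1))\log T$, and the right side is at most $(1-\eta/2+o(1))\log T$. This contradiction proves the claim.

Since $t\in[0,L]^d$, (20) gives $\partial_1\partial_dg(t)\ge-\mu L^q>-1/L$ for large $T$. It remains to check that $F''(s)\le1/s$ on $(0,L]$. If $d\ge q+2$, then $w_1+qw_2=1$ and $1-s^q\le q(1-s)$, so $F''(s)\le\lambda(2-s)\le1/s$. If $d\le q+1$, then $F''(s)\le\lambda\alpha\le q\mu\le1/L$ for large $T$. Lemma 9(b) now gives (21).

(c) Let $\chi_x=\mathbb 1_x/P_0(x)-1$, which is feasible. By (7),

$$\Gamma\big(\chi_x(x_i)\chi_{x'}(x_j)\big)\le\log\frac1{P_0(x)P_0(x')}.\tag{24}$$

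Choose $x$ with $P_0(x)=p$, and put $\rho_0=\chi_x\otimes\chi_x$. Subadditivity over the $\binom d2$ pairs gives $\Gamma(\rho_0)\le d(d-1)\log(1/p)$. By (19), $S(\rho_0)=d(1-p)/(2p)$. The ratio is thus at most $(d-1)/d_*(p)$.

For uniform $P_0$, the Potts kernel is $K^{-1}\sum_x\chi_x\otimes\chi_x$. The same bound follows, since $\Gamma$ is sublinear and (19) is linear.

Finally, a positive definite $\rho$ can be written as $\delta\rho_0+\rho'$ with $\delta>0$ and $\rho'$ positive semidefinite. If $d-1<d_*(p)$, then $\Gamma(\rho)\le\delta\Gamma(\rho_0)+S(\rho')<S(\rho)$. □

Parts (b) and (c) show that the smallest value of $\Gamma/S$ over positive semidefinite kernels is $(1+o(1))\min\{1,2(d-1)p\log(1/p)\}$ as $p\to0$, uniformly in $d$. They also show that, for positive definite kernels, equality in (4) sets in at $d=(1+o(1))d_*(p)$.

As an example, consider the mean-field Potts model $Q_\beta(x^d)\propto\exp(\beta\sum_{i<j}\mathbb 1_{x_i=x_j})$ on $K$ letters. Up to $O(\beta^2)$, it has the form (2) with the Potts kernel and $\epsilon=\beta/K$. By Lemma 1 and Theorem 10,

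$$\lim_{\beta\downarrow0}\frac{C(Q_\beta)}\beta=(1+o(1))\,\frac d2\min\Big\{1,\ \frac{2(d-1)\log K}K\Big\}$$

as $K\to\infty$, uniformly in $d\ge2$. The limit equals the value $d(K-1)/(2K)$ given by (3) exactly, once $d$ exceeds $(1+o(1))K/(2\log K)$. For every $K$, it does so when $d\ge2K$.

The behavior is different for kernels that are not positive semidefinite.

**Proposition 11.** *Let $d\ge2$.*

*(a) If $\rho$ is negative semidefinite, then $\Gamma(\rho)=S(\rho)=\binom d2|\operatorname{tr}\rho|$ for every $P_0$.*

*(b) For every even $K\ge4$ and uniform $P_0$, there is an indefinite kernel, not depending on $d$, with $\Gamma(\rho)/S(\rho)\le4\log K/K$.*

*Proof.* (a) For real $f_1,\dots,f_d\ge-1$, the inequality $1-z\le-\log z$ gives

$$4+2\sum_if_i-4\prod_i\Big(1+\frac{f_i}2\Big)\le\sum_i\Big[2f_i-4\log\Big(1+\frac{f_i}2\Big)\Big]\le\sum_i\phi(f_i).$$

The second step holds because corresponding summands vanish to first order at $0$, and their second derivatives satisfy $(1+f/2)^{-2}\le(1+f)^{-1}$.

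Evaluate the left side at $f_i=f_i(x)$ and average over $x\sim P_0$. This gives a certificate with quadratic part $-\sum_{i<j}E_0[f_if_j]$, so $\Gamma(\rho)\ge\binom d2|\operatorname{tr}\rho|$ by Lemma 3. Conversely, write $\rho(x,x')=-u(x)^{\rm T}u(x')$, and give each pair of variables its own block of coordinates with features $u$ and $-u$. This shows that $S(\rho)\le\binom d2|\operatorname{tr}\rho|$.

(b) Let $\pi$ be an involution of the alphabet without fixed points, and let

$$\rho(x,x')=K\mathbb 1_{x'=\pi(x)}-1=\frac1K\sum_z\chi_z(x)\chi_{\pi(z)}(x').$$

By (24) and sublinearity, $\Gamma(\rho)\le d(d-1)\log K$.

On mean-zero functions, $\rho$ acts as composition with $\pi$. It has eigenvalue $-1$ with multiplicity $K/2$ and eigenvalue $1$ with multiplicity $K/2-1$. Let $e$ be a unit eigenfunction for $-1$, and take any features in (3). The vectors $c_i=E_0[e\,u_i]$ satisfy $c_i^{\rm T}c_j=-1$ for $i\ne j$. Since $|\sum_ic_i|^2\ge0$, we get $\sum_i|c_i|^2\ge d(d-1)$. Summing over an orthonormal basis of this eigenspace and applying Bessel's inequality gives $S(\rho)\ge Kd(d-1)/4$. □

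By part (b), a large number of variables does not by itself make the ε-common information tight. A condition on the dependence, such as small leverage, is needed.
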